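# FAILURE OF THE INVERSE FUNCTION THEOREM AND OF THE LAGRANGE MULTIPLIERS THEOREM FOR DIFFERENTIAL SYSTEMS IN SPACES OF SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

In Banach spaces, a continuously differentiable constraint with surjective derivative has tangent directions and Lagrange multipliers [8]. The extensions to Fréchet spaces require estimates as well. Altman [1] bounds the solution of the linearized equation and the second derivative. Ekeland [2] bounds a right inverse uniformly. The theorems of Nash–Moser type [3], [6], [7] restrict the loss of derivatives.

For general mappings, some such hypothesis is known to be needed. The constraints of main interest, however, are differential equations. In the counterexamples known to me, either the mapping is not a differential operator, or the manifold is not compact, or the derivative ceases to be invertible at nearby points. This leaves a basic question. On a closed manifold, does solvability of *all* the linearized equations imply local solvability of a nonlinear differential equation?

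We show that it does not.

* Section 1 gives an autonomous polynomial system of first order on the circle whose derivative is an isomorphism of $C^\infty$ at every point, with smoothly varying inverse. Yet the system has no $C^1$ solution for some arbitrarily small smooth right-hand sides.
* Section 2 gives a quadratic system on the two-dimensional torus, with trigonometric polynomial coefficients, whose derivative is invertible throughout a $C^0$ ball, while the image of that ball is nowhere dense. It shows that the Łojasiewicz–Zehnder bound on the loss of derivatives is sharp even for differential operators.
* Section 3 shows that, on a closed connected manifold, *every* differential constraint is equivalent to one with smooth coefficients and everywhere surjective derivative. One only adjoins unknowns that vanish on all solutions. Thus surjectivity alone places no restriction on the feasible set, and it does not yield multipliers.

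All the examples are systems; no claim is made about a single scalar equation. Two linear existence theorems used in the proofs are proved in the Appendix.

## 1. Tangent directions for ordinary differential operators

Spaces of smooth functions on a closed manifold carry the $C^k$ norms $\|\cdot\|_0\le\|\cdot\|_1\le\dots$. Smoothness of mappings between them is understood as in [6]. A complex function counts as a pair of real ones, and derivatives of mappings are real linear. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**DEFINITION 1.1.** A differential operator $P\colon X\to Y$ is *regular* on an open set $U$ if the derivatives $P'(u)$, $u\in U$, have linear right inverses $L(u)$ such that $(u,y)\mapsto L(u)y$ is smooth. It is *nonsingular* on $U$ if, in addition, these derivatives are bijective.

As in [1], a nonzero $h\in\ker P'(u_0)$ is a *tangent direction* if $P(u_0+th+\eta(t))=Pu_0$ for small $t$, with $\|\eta(t)\|_0=o(t)$.

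**LEMMA 1.1.** *Suppose that $P'(u)$ is bijective for all $u\in U$, and that $(u,y)\mapsto P'(u)^{-1}y$ takes bounded subsets of $U\times Y$ to bounded sets. Then $P$ is nonsingular on $U$.*

*Proof.* If $(u_n,y_n)\to(u,y)$ in $U\times Y$, then $P'(u_n)^{-1}y_n$ is bounded in $C^\infty$, hence relatively compact. Its only possible limit point is $P'(u)^{-1}y$. So the family of inverses is continuous. A continuous family of inverses of a smooth family of linear mappings is smooth [6, Part I, Theorem 5.3.1]. ∎

The unknowns of the first example are two real functions $p,q$ on $\mathbb T$ and a function $u=(u_1,u_2,u_3)$ with values in $\mathbb C^3$. Put

$$\alpha=p^2+q^6,\qquad \beta=q^2+p^6,\qquad \rho=\alpha\beta,$$

$$\Gamma=\operatorname{diag}\big((\alpha'/\alpha)^2,(\beta'/\beta)^2,(\beta'/\beta)^2\big),\qquad J=\operatorname{diag}(1,2,3),$$

$$g(u)=(\bar u_2u_3,\ u_1^2,\ u_1u_2),\qquad N(u)=(4+|u|^2)u-g(u),$$

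and define

$$R(p,q,u)=\rho^3\big(u'+\Gamma u+N(u)\big)-iJu. \tag{1.1}$$

The entries of $\rho^2\Gamma$ are polynomials in $p,q,p',q'$. Hence $R$ is a polynomial in the real unknowns and their first derivatives, and $R=-iJu$ wherever $\rho=0$.

We use two properties of $N$. Since $|g'(u)v|\le3|u||v|$,

$$\operatorname{Re}\langle N'(u)v,v\rangle\ge(4+|u|^2-3|u|)|v|^2\ge|v|^2. \tag{1.2}$$

Also,

$$N(e^{i\theta J}u)=e^{i\theta J}N(u)\qquad\text{for real }\theta. \tag{1.3}$$

Near a zero of $\rho$, the three components rotate rapidly at different speeds. In a linearized equation this decouples them, and $\Gamma$ damps each of them. In the nonlinear equation the coupling survives because of (1.3). A signal can then escape the damping by passing back and forth between $u_1$ and $(u_2,u_3)$.

**THEOREM 1.1.** *The autonomous polynomial operator of first order*

$$P(p,q,u)=\big(p,\ q,\ R(p,q,u)\big)$$

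*is injective and nonsingular on all of $C^\infty(\mathbb T,\mathbb R^8)$, and $P0=0$. Nevertheless, every neighborhood of $0$ in $C^\infty(\mathbb T,\mathbb R^8)$ contains a $y$ for which $P(p,q,u)=y$ has no solution of class $C^1$.*

We first construct the right-hand sides. Fix a smooth nondecreasing function $\chi$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1/2,\infty)$. For $0<\varepsilon\le1/2$ and $j\ge0$, put

$$\varepsilon_j=\varepsilon^{3^j},\qquad x_j=3-2^{-j},\qquad I_j=[x_j,x_{j+1}],$$

$$r_j(x)=\varepsilon_j+(\varepsilon_{j+2}-\varepsilon_j)\,\chi\big(2^{j+1}(x-x_j)\big).$$

Define

$$(p,q)=\begin{cases}\chi(x)(\varepsilon_1,\varepsilon_0)&\text{on }[0,2],\\ (\varepsilon_{j+1},r_j)&\text{on }I_j,\ j\text{ even},\\ (r_j,\varepsilon_{j+1})&\text{on }I_j,\ j\text{ odd},\\ (0,0)&\text{on }[3,2\pi].\end{cases} \tag{1.4}$$

Adjacent pieces match smoothly, and the derivatives of order $k$ on $I_j$ are bounded by $C_k2^{jk}\varepsilon_j$. Thus $p,q\in C^\infty(\mathbb T)$, and they tend to zero in $C^\infty$ as $\varepsilon\to0$.

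The function $\rho$ is positive exactly on $(0,3)$. There we put $\theta(x)=\int_1^x\rho^{-3}$. Let $e_1=(1,0,0)$.

**LEMMA 1.2.** *Let $p,q$ be given by (1.4), and let $\sigma\ge0$ be smooth with support in $(1,2)$. If $u\in C^1([0,3],\mathbb C^3)$ satisfies*

$$R(p,q,u)=\sigma e^{i\theta}e_1,$$

*then $\sigma=0$ and $u=0$.*

*Proof.* Since $\rho(0)=0$, we have $u(0)=0$. By (1.2), $\operatorname{Re}\langle N(u),u\rangle\ge0$, so $(|u|^2)'\le0$ wherever $\rho>0$ and $\sigma=0$. Hence $u=0$ on $[0,1]$, and $u=0$ on $[0,3]$ if $\sigma=0$.

Suppose that $\sigma\ne0$. By (1.3), the bounded function $z=e^{-i\theta J}u$ satisfies on $[1,3)$

$$z'+(\Gamma+4+|z|^2)z=g(z)+\rho^{-3}\sigma e_1,\qquad z(1)=0. \tag{1.5}$$

By uniqueness, $z$ is real. The right-hand side of (1.5) has nonnegative components on the closed positive octant, so this octant is invariant. Thus $z_1,z_2,z_3\ge0$, and $z_1(2)>0$.

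Below, $C$ denotes constants independent of $j$ and $n$. On the second half of each $I_j$ we have $\Gamma=0$. For even $j$, on all of $I_j$,

$$|\alpha'|=6q^5|q'|\le C2^j\varepsilon_j^6=C2^jp^2\le C2^j\alpha .$$

The same holds for $\beta$ when $j$ is odd. Therefore

$$\int_{I_{2n}}(\alpha'/\alpha)^2+\int_{I_{2n+1}}(\beta'/\beta)^2\le C4^n. \tag{1.6}$$

Put $a_n=z_1(x_{2n})$. By (1.5) and (1.6),

$$z_1\ge a_ne^{-C4^n}\quad\text{on }I_{2n}.$$

On the second half of $I_{2n}$,

$$z_2'\ge-Cz_2+z_1^2,\qquad z_3'\ge-Cz_3+z_1z_2 .$$

The first inequality gives $z_2\ge a_n^2e^{-C4^n}$ on the last quarter of $I_{2n}$. The second then gives $z_3(x_{2n+1})\ge a_n^3e^{-C4^n}$. By (1.6), these two bounds persist on $I_{2n+1}$ with a larger $C$.

On the second half of $I_{2n+1}$ we have $z_1'\ge-Cz_1+z_2z_3$. Consequently,

$$a_{n+1}\ge a_n^5e^{-C4^n}.$$

Since $a_0>0$ and $\sum(4/5)^n<\infty$, it follows that $a_n\ge e^{-C5^n}$.

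On the other hand, $\rho(x_{2n})\le4\varepsilon_{2n}^8\le2^{-9^n}$. As $z_1$ is real and $u_1'=e^{i\theta}(z_1'+i\rho^{-3}z_1)$, we obtain

$$|u_1'(x_{2n})|\ge\rho(x_{2n})^{-3}a_n\ge 8^{9^n}e^{-C5^n}\to\infty .$$

This contradicts $u\in C^1([0,3])$. ∎

*Proof of Theorem 1.1.* The derivative of $P$ is triangular, so it suffices to invert

$$v\mapsto\rho^3\big(v'+\Gamma v+N'(u)v\big)-iJv$$

for arbitrary smooth $p,q,u$. Complexify this real linear operator, using the coordinates $(v,\bar v)$. Then $J$ becomes $\operatorname{diag}(1,2,3,-1,-2,-3)$, and $\Gamma$ remains diagonal. By (1.2), $N'(u)$ becomes a smooth matrix $B$ with $\operatorname{Re}\langle BV,V\rangle\ge|V|^2$ on $\mathbb C^6$. Theorem 1 of the Appendix and Lemma 1.1 show that $P$ is nonsingular.

Suppose that $R(p,q,u)=R(p,q,\tilde u)$. Then $u-\tilde u$ solves a homogeneous linear equation of the same kind, with $N'(u)$ replaced by the mean of $N'$ over the segment from $\tilde u$ to $u$. Hence $u=\tilde u$.

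Finally, take $p,q$ from (1.4) and $y=(p,q,\sigma e^{i\theta}e_1)$ with $\sigma\ge0$, $\sigma\ne0$. Lemma 1.2 excludes a $C^1$ solution. Choosing first $\varepsilon$ and then $\sigma$ small places $y$ in any prescribed neighborhood of zero. ∎

**THEOREM 1.2.** *There is an autonomous polynomial operator of first order*

$$P_1\colon C^\infty(\mathbb T,\mathbb R^{12})\to C^\infty(\mathbb T,\mathbb R^{11})$$

*which is regular everywhere and has a level set consisting of one point. At that point $\ker P_1'$ is infinite-dimensional and contains no tangent direction.*

*Proof.* Adjoin real unknowns $s,w$ and a complex unknown $f$, and put

$$P_1(s,w,f,p,q,u)=\big(w'+w-s^2,\ f,\ p,\ q,\ R(p,q,u)-wfe_1\big).$$

The derivative with respect to $(w,f,p,q,u)$ is triangular. By Theorem 1.1 it has a smooth family of inverses. Thus $P_1$ is regular, and the $s$-component of an element of $\ker P_1'$ is arbitrary.

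Consider the level $(0,\sigma e^{i\theta},p,q,0)$, with $p,q,\sigma$ as in Lemma 1.2 and $\sigma\ne0$. The first equation gives

$$w(x)=\int_0^\infty e^{-t}s(x-t)^2\,dt .$$

If $s\ne0$, then $w>0$ everywhere, which contradicts Lemma 1.2 applied to $w\sigma$. Hence $s=w=0$, and then $u=0$. ∎

The closest earlier example known to me is Hamilton's operator $u\mapsto u-xuu'$ on $C^\infty[-1,1]$ (see [6, Part I, §5.5]). It is not open at zero, but its derivative fails to be invertible at points arbitrarily near zero. Mappings with invertible derivatives on an open set and no continuous local inverse appear in [7] and, for scale calculus, in [4]; they are not differential operators.

In the positive direction, Gromov [5, §2.3] proved openness when the linearization has a right inverse which is itself a differential operator. Theorem 1.1 shows that an arbitrary smooth family of inverses does not suffice. It also shows that the tameness of the inverses, assumed in the Nash–Moser theorem, is not automatic for polynomial ordinary differential systems.

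## 2. Analytic coefficients and the loss of derivatives

The exceptional right-hand sides in Section 1 are special and not analytic. In two variables, local solvability can fail at every point of a ball, and also for analytic data.

**THEOREM 2.1.** *There is a quadratic differential operator $P$ on $C^\infty(\mathbb T^2,\mathbb C^8)$, with trigonometric polynomial coefficients, which has the following properties on $U_0=\{\mathbf u:\|\mathbf u\|_0<1/4\}$.*

(a) *$P$ is nonsingular on $U_0$. For some $d$ and all $k\ge0$, $\mathbf u\in U_0$,*

$$\|P'(\mathbf u)^{-1}y\|_k\le C_k(1+\|\mathbf u\|_d)\big(\|y\|_{2k+d}+\|\mathbf u\|_{2k+d}\|y\|_d\big). \tag{2.1}$$

(b) *There is a trigonometric polynomial $y_*$ such that $(0,0)$ is the only solution $(\tau,\mathbf u)\in\mathbb R\times U_0$ of $P\mathbf u=\tau y_*$.*

(c) *$P(U_0)$ is nowhere dense in $C^\infty(\mathbb T^2,\mathbb C^8)$.*

*Proof.* Denote the variables by $(x,t)$. Integrals and $L^2$ norms on $\mathbb T$ refer to the measure of total mass one. The integer $d$ may increase from line to line, but it never depends on $k$.

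*Construction.* Let $\mathcal A,\mathcal B$ be the operators of Theorem 2 of the Appendix. They act on pairs of functions of $t$, and we let $x$ be a parameter. Define four operators on $C^\infty(\mathbb T^2,\mathbb C^2)$:

* $A_2$ is $\mathcal A$ with $x$ and $t$ interchanged;
* $A_1$ is $A_2$ with $\partial_x$ replaced by $\partial_x-\partial_t$;
* $A_3=\mathcal B$;
* $A_4$ is $\mathcal A$ with $\partial_t$ replaced by $\partial_t+i\partial_x^2$.

The operator $A_1$ is conjugate to $A_2$ by the substitution $t\mapsto t+x$. Also $A_4=V\mathcal AV^{-1}$, where $V$ multiplies the $n$th Fourier coefficient in $x$ by $e^{in^2t}$. So all four are bijective, and

$$\|A_j^{-1}y\|_k\le C_k\|y\|_{k+d}\quad(j=1,2,3),\qquad \|A_4^{-1}y\|_k\le C_k\|y\|_{2k+d}. \tag{2.2}$$

For the last bound, use the norms $[w]_k=\max_{i+2j\le k}\|\partial_x^i\partial_t^jw\|_0$. In these norms $V$, $V^{-1}$ and $\mathcal A^{-1}$ have a loss independent of $k$, and $\|w\|_k\le[w]_{2k}\le\|w\|_{2k}$.

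Let $T_jf$ be the first component of $A_j^{-1}(0,f)$. If $f(x,0)=\sum f_ne^{inx}$, then

$$T_1f=f(0,t+x),\quad T_2f=f(0,t),\quad T_3f=\int f(x,t)\,dt,\quad T_4f=\sum f_ne^{inx+in^2t}.$$

The unknown $\mathbf u=(\mathbf a,\mathbf b,\mathbf c,\mathbf w)$ consists of four pairs, with first components $a,b,c,w$. Put

$$P\mathbf u=\big(A_1\mathbf a-(0,w),\ A_2\mathbf b-(0,w),\ A_3\mathbf c-(0,a\bar b),\ A_4\mathbf w-(0,c)\big).$$

For $y=(y_1,\dots,y_4)$, let $a_0,b_0,c_0,w_0$ be the first components of $A_1^{-1}y_1,\dots,A_4^{-1}y_4$. The equation $P\mathbf u=y$ reduces to

$$a=T_1w+a_0,\quad b=T_2w+b_0,\quad c=T_3(a\bar b)+c_0,\quad w=T_4c+w_0. \tag{2.3}$$

A solution of (2.3) determines the second components uniquely.

*Proof of* (a). The linearized equation reduces in the same way. Denote its unknowns by dots, and put $v=\dot w(0,\cdot)$. The first three equations give $\dot c=Kv+c_1$, where

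$$Kv(x)=\int\big(v(t)\,\bar b(x,t-x)+a(x,t)\,\bar v(t)\big)\,dt,\qquad c_1=T_3(a_0\bar b+a\bar b_0)+c_0 .$$

Let $S$ be the linear operator with $Se^{inx}=e^{in^2t}$. The linearized system is then equivalent to

$$v=SKv+S\big(c_1(\cdot,0)\big)+w_0(0,\cdot). \tag{2.4}$$

The operator $S$ preserves $C^\infty$ and has norm at most $\sqrt2$ on $L^2$. For $\mathbf u\in U_0$,

$$\|Kv\|_0\le\tfrac12\|v\|_{L^2},\qquad \|Kv\|_k\le C_k\|\mathbf u\|_k\|v\|_{L^2}.$$

Thus (2.4) has exactly one solution in $L^2$. It is smooth and satisfies $\|v\|_{L^2}\le C\|y\|_d$. This proves that $P'(\mathbf u)$ is bijective.

The product inequality $\|fg\|_k\le C_k(\|f\|_k\|g\|_0+\|f\|_0\|g\|_k)$ now gives

$$\|\dot c\|_k\le C_k\big(\|y\|_{k+d}+\|\mathbf u\|_k\|y\|_d\big).$$

Apply (2.2) to the fourth equation, and then to the first two. We get

$$\|\dot{\mathbf w}\|_k+\|\dot{\mathbf a}\|_k+\|\dot{\mathbf b}\|_k\le C_k\big(\|y\|_{2k+d}+\|\mathbf u\|_{2k+d}\|y\|_d\big).$$

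In particular, $\|\dot a\|_0+\|\dot b\|_0\le C(1+\|\mathbf u\|_d)\|y\|_d$. The third equation and the product inequality give (2.1) for $\dot{\mathbf c}$ as well. Lemma 1.1 completes (a).

*Proof of* (b). Let $\mathbf u\in U_0$ solve (2.3). Put $\phi=w(0,\cdot)$ and $f=w_0(0,\cdot)$. Their Fourier coefficients satisfy

$$\phi_m=f_m+\sum_{n^2=m}\big(|\phi_n|^2+\gamma_n\big), \tag{2.5}$$

where $\gamma_n$ are the coefficients of

$$\gamma(x)=\int\big(\phi(t)\,\bar b_0(x,t-x)+a_0(x,t)\,\bar\phi(t)+(a_0\bar b_0)(x,t)\big)\,dt+c_0(x,0).$$

The second equation in (2.3) also gives

$$\|\phi\|_0\le\tfrac14+\|b_0\|_0. \tag{2.6}$$

Put $Y_\nu=(0,0,0,A_4(e^{i\nu t},0))$. Adding $\tau Y_\nu$ to $y$ adds $\tau e^{i\nu t}$ to $f$ and leaves $a_0,b_0,c_0$ unchanged.

Take $y_*=Y_2$ and $y=\tau y_*$. Then $\gamma=0$, $\phi_2=\tau$, and $|\phi_{n^2}|\ge|\phi_n|^2$. If $\tau\ne0$, this gives $|\phi_n|\ge n^{\log_2|\tau|}$ for all $n=2^{2^j}$, which is impossible for smooth $\phi$. If $\tau=0$, then $\|\phi\|_{L^2}\le\sqrt2\|\phi\|_{L^2}^2$. By (2.6), $\phi=0$, and hence $\mathbf u=0$.

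*Proof of* (c). Fix a right-hand side $y^0$ and an integer $k\ge5$. There are an open neighborhood $W$ of $y^0$ and a constant $C$ such that

$$|f_n|+|\gamma_n|\le C|n|^{-2k-1}\qquad(n\ne0)$$

for all $y\in W$ and all $\phi$ satisfying (2.6).

Let $\nu\ge3C$ be a positive integer which is not a square. Suppose that $P\mathbf u=y+3\nu^{-k}Y_\nu$ with $y\in W$ and $\mathbf u\in U_0$. Then (2.5) gives $|\phi_\nu|\ge2\nu^{-k}$. Moreover, if $n\ge\nu$ and $|\phi_n|\ge2n^{-k}$, then

$$|\phi_{n^2}|\ge4n^{-2k}-3Cn^{-2k-1}\ge2(n^2)^{-k}.$$

By induction $\phi$ is not smooth, a contradiction.

Thus the open set $W+3\nu^{-k}Y_\nu$ misses $P(U_0)$. Since $A_4$ has order four, $\|\nu^{-k}Y_\nu\|_{k-5}\to0$ as $\nu\to\infty$. As $k$ is arbitrary, every neighborhood of $y^0$ contains an interior point of the complement of $P(U_0)$. ∎

Łojasiewicz and Zehnder [7] proved local surjectivity for a class of mappings that includes differential operators on closed manifolds. Their hypothesis on the right inverse, for $u$ near zero, is

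$$\|L(u)y\|_k\le C_k\big(\|y\|_{\lambda k+d}+\|u\|_{\lambda k+d}\|y\|_d\big),\qquad\lambda<2 .$$

They also showed that $\lambda=2$ is inadmissible for general mappings. The competition in (2.5) between the squaring of amplitudes and the squaring of frequencies is the phenomenon behind their threshold, and I do not claim it as new. The contribution of Theorem 2.1 is to produce it with a differential operator with analytic coefficients.

## 3. The Lagrange multipliers theorem for differential constraints

Let $M$ be a closed connected Riemannian manifold of dimension $n\ge1$. Let $Q$ be any smooth nonlinear differential operator from $X=C^\infty(M,\mathbb R^m)$ to the sections of a Euclidean vector bundle. Nothing is assumed about $Q'$.

**THEOREM 3.1.** *There is a differential operator with smooth coefficients*

$$P\colon X\times C^\infty(M,\mathbb R^7)\to C^\infty(M,\mathbb R^7)$$

*which is regular everywhere and satisfies*

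$$P^{-1}(0)=Q^{-1}(0)\times\{0\}. \tag{3.1}$$

*At every point of this set, $\ker P'=X\times\{0\}$.*

*Proof.* Fix $p,q$ and $\sigma\ne0$ as in Lemma 1.2. Embed a collar $\Sigma\times[-1,4]$ in $M$, where $\Sigma=S^{n-1}$ if $n\ge2$ and $\Sigma$ is a point if $n=1$. Denote the second coordinate by $x$.

For $u\in C^\infty(M,\mathbb C^3)$, define $R_Mu$ by (1.1) on the collar, with $u'=\partial_xu$, and by $-iJu$ elsewhere. The two formulas agree for $x\notin(0,3)$.

We claim that $R_M$ is nonsingular. Identify $(-1,4)$ with an arc of $\mathbb T$. Let $\zeta(x)$ be a cutoff supported in this arc and equal to $1$ near $[0,3]$. Given $u$ and $y$, use Theorem 1.1 to solve

$$\partial_uR(p,q,\zeta u)\,v=\zeta y$$

on each circle of $\Sigma\times\mathbb T$. The family of inverses is smooth, so $v$ is smooth on $\Sigma\times\mathbb T$ and depends smoothly on $(u,y)$. For $x\notin(0,3)$ we have $v=iJ^{-1}\zeta y$, so $v$ extends by zero to $M$. Then $v+iJ^{-1}(1-\zeta)y$ solves the linearized equation on $M$. An element of the kernel vanishes off $\Sigma\times(0,3)$, and hence everywhere, by uniqueness on each circle. This proves the claim.

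Let $\varphi=\sigma e^{i\theta}e_1$ on the collar, extended by zero. For real $w$, put

$$P(s,w,u)=\big((1-\Delta)w-|Qs|^2,\ R_Mu-w\varphi\big).$$

The derivative with respect to $(w,u)$ is triangular and has a smooth family of inverses. Hence $P$ is regular.

Suppose that $P(s,w,u)=0$. If $Qs\ne0$, then $w>0$ everywhere by the strong maximum principle. Restriction to one interval of the collar contradicts Lemma 1.2, applied to $w\sigma$. Therefore $Qs=0$ and $w=0$. Then $u=0$ on $\Sigma\times[0,3]$ by the same lemma, and elsewhere because $-iJu=0$. The converse inclusion in (3.1) is clear.

Finally, the derivative of $s\mapsto|Qs|^2$ vanishes when $Qs=0$. This gives the assertion about the kernel. ∎

Now let $F$ be a differentiable real functional on $X$, regarded also as a functional of $(s,w,u)$. By (3.1), minimizing $F$ subject to $Qs=0$ is the same problem as minimizing it subject to the regular constraint $P=0$.

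**THEOREM 3.2.** *Let $P$ be the operator constructed in Theorem 3.1, and let $z_0=(s_0,0,0)$ minimize $F$ on $P^{-1}(0)$. There exist a number $\lambda_0$ and a continuous linear functional $l$, not both zero, with*

$$\lambda_0F'(z_0)+l\circ P'(z_0)=0, \tag{3.2}$$

*if and only if $s_0$ is a critical point of $F$ on the whole space $X$.*

*Proof.* Apply (3.2) to the directions $(0,\dot w,\dot u)$. Their images under $P'(z_0)$ fill the target space, so $l=0$. Then $\lambda_0\ne0$ and $F'(s_0)=0$. For the converse take $\lambda_0=1$ and $l=0$. ∎

For example, let $Z\subset\mathbb R^m$ be any closed set. Choose a smooth function $\psi$ with zero set $Z$, and put $Qs=(ds,\psi(s))$. The solutions are the constants in $Z$. Thus a half-line, a Cantor set, or any other closed subset of a Euclidean space occurs as the zero set of an everywhere regular differential operator on $M$.

With $Z=[0,\infty)$ and $F(s)=\int_Ms$, the minimum is attained at zero, and (3.2) has no nontrivial solution.

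In Banach spaces, Lusternik's theorem [8] excludes such examples by surjectivity alone. Altman's theorem [1] adds quantitative hypotheses. The results above show that hypotheses beyond regularity cannot be dispensed with in spaces of smooth functions, even for differential constraints on a closed manifold.

## Appendix

Let $p,q$ be arbitrary smooth real functions on $\mathbb T$, and define $\alpha,\beta,\rho$ as in Section 1. We consider three square matrices of the same size:

* $\Lambda=\operatorname{diag}(\lambda_m)$, with distinct nonzero real constants $\lambda_m$;
* a diagonal matrix $\Gamma$, each diagonal entry being $(\alpha'/\alpha)^2$ or $(\beta'/\beta)^2$;
* a smooth complex matrix $B$ with $\operatorname{Re}\langle Bv,v\rangle\ge|v|^2$.

**THEOREM 1.** *For every smooth $y$, the equation*

$$Av:=\rho^3(v'+\Gamma v+Bv)-i\Lambda v=y$$

*has exactly one smooth solution on $\mathbb T$. The solution stays bounded in $C^\infty$ when $p,q,B,y$ do.*

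*Proof.* Every constant below depends only on $\Lambda$, on the integers chosen in the proof, and on bounds for finitely many derivatives of $p,q,B,y$. This will give the last assertion.

Since $\alpha^3\le C\beta$ and $\beta^3\le C\alpha$, we have

$$\rho\le C\mu,\qquad \mu^4\le C\rho\qquad\text{for }\mu=\alpha\text{ and }\mu=\beta. \tag{1}$$

*Step 1. Uniqueness in $C^1$.* Let $Av=0$, and consider a point where $|v|$ is largest. If $\rho=0$ there, then $\Lambda v=0$. Otherwise $0=\operatorname{Re}\langle v',v\rangle\le-|v|^2$. In either case $v\equiv0$.

*Step 2. Reduction of the right-hand side.* Fix $k\ge1$ and put $K=4(3k+2)$. Since $\rho^2\Gamma$ is smooth, $A+i\Lambda$ maps $\rho^jC^\infty$ into $\rho^{j+1}C^\infty$ for every $j\ge0$. A finite Neumann series therefore gives smooth $v_0,f$ with

$$y-Av_0=\rho^{K+3}f .$$

Both $v_0$ and $f$ are polynomials in the data and their derivatives.

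Put $W=\Gamma+B$. On the set $G=\{\rho>0\}\subset\mathbb R$ it remains to solve

$$v'+(W-i\rho^{-3}\Lambda)v=\rho^Kf. \tag{2}$$

On a component $(a,b)$ of $G$, where $a=-\infty$ is allowed, the propagator satisfies $\|\Phi(x,s)\|\le e^{-(x-s)}$ for $s\le x$. Hence

$$v(x)=\int_a^x\Phi(x,s)\rho(s)^Kf(s)\,ds$$

defines a periodic solution on $G$ with $|v|\le C$.

*Step 3. Decoupling.* This step adapts the classical asymptotic diagonalization of systems with a large parameter (see [9]). Fix an index $m$. For a smooth row vector $\xi$ with $\xi_m=0$, put $\mathcal F(\xi)_m=0$ and, for $j\ne m$,

$$\mathcal F(\xi)_j=\frac{\rho^3}{i(\lambda_j-\lambda_m)}\Big(B_{mj}-\xi_j'+(\xi W)_j-\big(W_{mm}+(\xi B)_m\big)\xi_j\Big).$$

The mapping $\mathcal F$ takes values in $\rho C^\infty$. If $\xi-\tilde\xi\in\rho^rC^\infty$, then $\mathcal F(\xi)-\mathcal F(\tilde\xi)\in\rho^{r+1}C^\infty$. So the iterate $\xi=\mathcal F^{K+3}(0)$ satisfies

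$$\xi\in\rho C^\infty,\qquad \xi-\mathcal F(\xi)\in\rho^{K+3}C^\infty .$$

The quotients are again polynomials in the data and their derivatives.

Put $z_m=v_m+\xi v$. Differentiating and using (2), we find

$$\begin{aligned}&z_m'+\big(W_{mm}+(\xi B)_m-i\rho^{-3}\lambda_m\big)z_m\\&\qquad=i\rho^{-3}\sum_{j\ne m}(\lambda_j-\lambda_m)\big(\xi-\mathcal F(\xi)\big)_jv_j+\rho^K(f_m+\xi f)=O(\rho^K).\end{aligned} \tag{3}$$

Do this for each $m$. Since each $\xi$ is $O(\rho)$, there is $\eta>0$ such that, wherever $0<\rho\le\eta$,

$$\operatorname{Re}\big(B_{mm}+(\xi B)_m\big)\ge\tfrac12\quad\text{for all }m,\qquad |v|\le2|z|. \tag{4}$$

*Step 4. Decay.* Write $\Gamma_{mm}=(\mu'/\mu)^2$. If $s<x$ lie in one component of $G$, then

$$\int_s^x\Gamma_{mm}\ge\frac1{2\pi}\log^2\frac{\mu(x)}{\mu(s)}. \tag{5}$$

Indeed, remove whole periods from the interval and apply the Cauchy–Schwarz inequality to what remains. From (5),

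$$\exp\Big(-\int_s^x\Gamma_{mm}\Big)\le e^{\pi K^2/2}\Big(\frac{\mu(x)}{\mu(s)}\Big)^K. \tag{6}$$

Let $0<\rho(x)<\eta$, and let $(x_*,x]$ be the largest interval ending at $x$ on which $0<\rho<\eta$. For $s$ in this interval, (3), (4), (6) and (1) give

$$|z_m(x)|\le C\exp\Big(-\frac{x-s}2-\int_s^x\Gamma_{mm}\Big)+C\mu(x)^K .$$

Let $s\to x_*$. If $x_*=-\infty$, the first term tends to zero. If $\rho(x_*)=0$, it tends to zero by (5). If $\rho(x_*)=\eta$, its limit is at most $C\mu(x)^K$, by (6) and (1).

In all cases $|z_m(x)|\le C\mu(x)^K\le C\rho(x)^{K/4}$. By (4) and the boundedness of $v$,

$$|v|\le C\rho^{K/4}\quad\text{on }G. \tag{7}$$

*Step 5. Smoothness.* Repeated differentiation of (2) gives

$$v^{(r)}=\rho^{-3r}\big(S_rv+\rho^Kf_r\big),$$

with smooth $S_r,f_r$. By (7) and the choice of $K$, we have $|v^{(r)}|\le C\rho^2$ on $G$ for $r\le k$. Since $\rho$ is Lipschitz, each of these functions, extended by zero, has derivative zero at the zeros of $\rho$. Thus $v$ extends by zero to a $C^k$ function with $\|v\|_k\le C$.

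We have obtained a $C^k$ solution $v_0+v$ for every $k$. By Step 1, all these solutions coincide. ∎

For the second theorem, functions of $t\in\mathbb T$ are complex valued. Put

$$E=e^{it/2}\big(\sin^3(t/2)\,\partial_t-\cos(t/2)\big),\qquad D=E\partial_t .$$

The coefficients of $E$ are trigonometric polynomials in $t$.

**THEOREM 2.** *The operators*

$$\mathcal A(w,r)=\big(Dw,\ w-(e^{it}-1)r\big),\qquad \mathcal B(w,r)=\big(Dw,\ w-\partial_t[(e^{it}-1)r]\big)$$

*are bijections of $C^\infty(\mathbb T,\mathbb C^2)$. For some $d$ and all $k$,*

$$\|\mathcal A^{-1}y\|_k+\|\mathcal B^{-1}y\|_k\le C_k\|y\|_{k+d}.$$

*The first component of $\mathcal A^{-1}(0,f)$ is the constant $f(0)$, and that of $\mathcal B^{-1}(0,f)$ is the mean of $f$.*

*Proof.* The kernel of $E$ is spanned by the smooth function $\kappa=\exp(-1/\sin^2(t/2))$.

We show that $E$ is onto. On formal power series at $0$ it is triangular with diagonal entries $-1$. By Borel's theorem, it therefore suffices to solve $Ev=f$ when $f$ vanishes to infinite order at $0$. On $(0,2\pi)$ take

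$$v(t)=\kappa(t)\int_\pi^t\frac{e^{-is/2}f(s)}{\kappa(s)\sin^3(s/2)}\,ds .$$

For every $j$, the function $\kappa(t)t^{-j}$ increases for small $t>0$. Hence $\kappa(t)/\kappa(s)\le C_j(t/s)^j$ for $0<t\le s\le\pi$, and $v=O(t^j)$ as $t\to0+$. The equation gives the same decay for all derivatives. The argument at $2\pi$ is identical, so $v\in C^\infty(\mathbb T)$.

Since $\kappa$ has positive mean, $E$ maps the functions of mean zero bijectively onto $C^\infty(\mathbb T)$. Thus $D$ is onto, and its kernel consists of the constants.

In each system, the first equation now determines $w$ up to a constant. The second fixes that constant, through the value at $0$ for $\mathcal A$ and through the mean for $\mathcal B$, and then determines $r$. This proves bijectivity and the last assertion.

It remains to prove the estimate. For $k\ge1$, differentiation of $e^{-it/2}Ev$ gives, near $t=0$,

$$\sin^3(t/2)\,v^{(k+1)}-\big(1+O_k(t^2)\big)v^{(k)}=O_k\big(\|Ev\|_k+\|v\|_{k-1}\big).$$

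At a point where $|v^{(k)}|$ is largest, $\operatorname{Re}\big(v^{(k+1)}\overline{v^{(k)}}\big)=0$. If this point lies in a sufficiently small neighborhood of $0$, depending only on $k$, we obtain

$$\|v^{(k)}\|_0\le C_k\big(\|Ev\|_k+\|v\|_{k-1}\big).$$

Outside that neighborhood, the leading coefficient of $E$ is bounded away from zero, and the same bound follows by differentiating $k-1$ times. By induction, with $v=w'$,

$$\|w\|_{k+1}\le C_k\big(\|Dw\|_k+\|w\|_1\big).$$

By the open mapping theorem, the solution of either system satisfies $\|w\|_1\le C\|y\|_d$ for some $d$. Finally, division by $e^{it}-1$ costs one derivative, which gives the bound for $r$. ∎

## References

[1] M. Altman, *The Lagrange multipliers theorem for locally convex metric spaces*, in: Computational Mathematics, Banach Center Publications 13, PWN, Warsaw 1984.

[2] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire 28 (2011), 91–105.

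[3] I. Ekeland and É. Séré, *A surjection theorem for maps with singular perturbation and loss of derivatives*, J. Eur. Math. Soc. 23 (2021), 3323–3349.

[4] B. Filippenko, Z. Zhou and K. Wehrheim, *Counterexamples in scale calculus*, arXiv:1807.02591.

[5] M. Gromov, *Partial Differential Relations*, Springer, Berlin 1986.

[6] R. S. Hamilton, *The inverse function theorem of Nash and Moser*, Bull. Amer. Math. Soc. 7 (1982), 65–222.

[7] S. Łojasiewicz, Jr. and E. Zehnder, *An inverse function theorem in Fréchet-spaces*, J. Funct. Anal. 33 (1979), 165–174.

[8] L. A. Lusternik and V. I. Sobolev, *Elements of Functional Analysis*, Moscow 1951.

[9] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*, Interscience, New York 1965.
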